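# Iterated Contingency: Quasi-filter Frames versus Kripke Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan showed that quasi-filter frames and Kripke frames give contingency logic the same consequence relation. In this paper, we ask whether this survives when the frames must validate an iteration principle $\Delta^m p\to\Delta^n p$ ($m\ne n$) or $\neg\Delta^m p\to\Delta^n p$. It survives for exactly four principles: $\Delta p$, and those defining the properties $(b)$, $(4)$ and $(5)$. For $\Delta^m p\to\Delta^n p$ with $18\le m<n$, even the valid formulas differ. We derive this by showing that each of these axioms simulates every finitely axiomatizable normal modal logic. In the same range, the axiomatic system is undecidable and incomplete for both semantics, and Kripke validity is many-one equivalent to validity in the monadic second-order logic of a binary relation.

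## 1 Introduction

Contingency logic has a single modality $\Delta$, read "it is non-contingent that". Fan [2] interprets $\Delta$ directly by a neighborhood function, and isolates the *quasi-filter frames* as the counterpart of Kripke frames. He shows that some quasi-filter models have no pointwise equivalent Kripke model, and that the two semantics nevertheless have the same consequence relation. He also shows that the neighborhood properties $(b)$, $(4)$ and $(5)$ become definable, by $p\to\Delta\nabla p$, $\Delta p\to\Delta\Delta p$ and $\nabla p\to\Delta\nabla p$. Axioms of this kind go back to Montgomery and Routley [13].

These results suggest a question. Once a law about iterated non-contingency is imposed on the frames, can the language tell quasi-filter frames from Kripke frames?

For consequence relations we give a complete answer for implications between iterated modalities. The two semantics agree for $\Delta p$ and for Fan's three axioms, and for no other nontrivial principle (Thm. 8). For valid formulas we treat $\Delta^m p\to\Delta^n p$ with $18\le m<n$. A single translation reduces three consequence relations of normal modal logic to, respectively, derivability from this axiom, validity on its quasi-filter frames, and validity on its Kripke frames (Thm. 17). The three resulting logics are therefore different, and the last is as complex as second-order logic. By contrast, Jiewertz [11] has recently shown that $\mathbf K\oplus(\Box^m p\to\Box^n p)$ has the finite model property and is decidable for all $0<m<n$.

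That neighborhood and Kripke semantics can diverge is well known. Specially constructed logics separate their valid formulas; see e.g. Gerson [5]. The McKinsey logic is neither canonical nor compact for Kripke frames (Goldblatt [6], Wang [18]), but it is neighborhood canonical (Surendonk [14]). Section 3 follows this pattern. Its added limit point is related to Surendonk's treatment of "even" axioms, and its odd cycles with a bipartite limit are an idea from Hodkinson and Venema [7]. The simulation is in the tradition of Thomason [16], who designed a modal axiom to encode second-order logic. Here the axiom is given in advance, and the encoding has to be carried by the formula to be satisfied.

## 2 Preliminaries

### 2.1 Language and semantics

The language $\mathcal L_\Delta$ adds $\Delta$ to propositional logic with countably many variables, and $\nabla$ abbreviates $\neg\Delta$. A *quasi-filter frame* is a pair $\langle S,N\rangle$ in which each $N(s)\subseteq 2^S$ contains $S$, is closed under binary intersections and complements, and satisfies

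$(ws)$: if $X\in N(s)$ and $Y,Z\subseteq S$, then $X\cup Y\in N(s)$ or $(S\setminus X)\cup Z\in N(s)$.

The formula $\Delta\varphi$ is true at $s$ iff the truth set of $\varphi$ is in $N(s)$. Say that $X$ *splits* $Y$ if both $X$ and its complement meet $Y$. We regard a Kripke frame $\langle S,R\rangle$ as the quasi-filter frame in which $N(s)$ consists of the sets that do not split $R(s)$. Consequence over a class of frames means preservation of truth at states, from arbitrary sets of premises.

The system $\mathbb K^\Delta$ has the tautologies, modus ponens, replacement of equivalents, and the schemas
$$\Delta\top,\qquad \Delta\varphi\leftrightarrow\Delta\neg\varphi,\qquad \Delta\varphi\land\Delta\psi\to\Delta(\varphi\land\psi),$$
$$\Delta\varphi\to\Delta(\varphi\to\psi)\lor\Delta(\neg\varphi\to\xi).$$
The system $\mathbb K^\Delta+\chi$ adds all instances of $\chi$. A *$\Delta$-algebra* is a Boolean algebra with an operation $\Delta$ validating $\mathbb K^\Delta$. Every modal algebra is one, with $\nabla x=\Diamond x\land\Diamond\neg x$.

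**Definition 1 (Iteration principles).** For $m,n\ge1$, put
$$4_{m,n}:\ \Delta^m p\to\Delta^n p\quad(m\neq n),\qquad\qquad 5_{m,n}:\ \neg\Delta^m p\to\Delta^n p\quad(m\le n).$$

Over $\mathbb K^\Delta$, every implication between two formulas of the form $\Delta^i p$ or $\neg\Delta^i p$ ($i\ge0$) is, as an axiom, trivial, inconsistent, or equivalent to one of these. To see this, substitute $\neg p$ or $\top$ for $p$. The axioms for $(b)$, $(4)$ and $(5)$ are equivalent to $5_{2,2}$, $4_{1,2}$ and $5_{1,2}$, and $\Delta p$ is equivalent to $5_{1,1}$.

For an element $X$ of a $\Delta$-algebra we write $X_t=\nabla^tX$, and think of $t$ as time. Then $4_{m,n}$ says that always $X_n\le X_m$, and $5_{m,n}$ says that always $X_m\land X_n=0$.

### 2.2 Existing results

The system $\mathbb K^\Delta$ is sound and strongly complete for Kripke frames [3, 12] and for quasi-filter frames [2]. The almost-definability schema $\nabla q\to(\Box\varphi\leftrightarrow\Delta\varphi\land\Delta(q\to\varphi))$ of [3] holds in all modal algebras. Given a finite set $Q$ of variables, we accordingly define in $\mathcal L_\Delta$
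$$\Box\varphi:=\bigwedge_{q\in Q}\big(\nabla q\to\Delta\varphi\land\Delta(q\to\varphi)\big),\qquad\Diamond\varphi:=\neg\Box\neg\varphi .$$
In a Kripke model, this is the box of the relation that agrees with $R$ at states where some $q\in Q$ is contingent, and is empty elsewhere. Completeness of $\mathbb K^\Delta$ then gives the following.

**Proposition 2.** In every $\Delta$-algebra, under every valuation of $Q$, the defined $\Diamond$ preserves finite joins, and $\Diamond1\land\nabla x=\Diamond x\land\Diamond\neg x$.

Let $\alpha,\beta$ be ordinary modal formulas, built with $\neg,\lor,\Diamond$. We write $\alpha\models_{\rm alg}\beta$ if every modal algebra validating $\alpha$ validates $\beta$, that is, if $\beta\in\mathbf K\oplus\alpha$. We define $\models_{\rm com}$ and $\models_{\rm Kr}$ in the same way, using modal algebras that are complete as lattices, and Kripke frames, respectively.

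**Theorem 3.**

1. (Isard [10]) For some $\alpha$, the set $\{\beta:\alpha\models_{\rm alg}\beta\}$ is undecidable.
2. (Thomason [15], Vosmaer [17]) For some $\alpha,\beta$, we have $\alpha\models_{\rm com}\beta$ but $\alpha\not\models_{\rm alg}\beta$.
3. (van Benthem [1]; see [8, Lemma 2.1]) $\Box\Diamond\top\to\Box(\Box(\Box p\to p)\to p)\ \models_{\rm Kr}\ \Box\Diamond\top\to\Box\bot$.
4. (Thomason [16]) Validity of monadic second-order sentences with one binary relation is many-one reducible to $\models_{\rm Kr}$.

## 3 Logical consequence

We begin with the four principles for which the two semantics agree.

**Proposition 4.** If $\chi$ is $4_{1,2}$, $5_{1,1}$, $5_{1,2}$ or $5_{2,2}$, then $\mathbb K^\Delta+\chi$ is strongly complete for the Kripke frames validating $\chi$.

*Proof.* Take Kuhn's canonical model [12] for this system. Its states are the maximal consistent sets, and $sRt$ iff $t$ contains $F(s)=\{\varphi:\Delta(\varphi\lor\psi)\in s\text{ for all }\psi\}$. The set $F(s)$ is deductively closed, and $\Delta\varphi\in s$ iff $F(s)$ contains $\varphi$ or $\neg\varphi$. This gives the truth lemma. Each $R(s)$ is closed in the Stone topology.

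Suppose that $X$ refutes $\chi$ at $s$. This is witnessed by whether $X$ splits each of at most three sets $R(s),R(y),R(z)$, where $y,z\in R(s)$. Let $C$ be the union of those among them that lie inside $X$, together with one point of $X$ from each split one. Define $C'$ likewise for the complement of $X$. These are disjoint closed sets, so a clopen set separates them. It splits the same witnessing sets as $X$ does. Hence an instance of $\chi$ is false at $s$, a contradiction. ∎

For the other principles, we use the fact that quasi-filter frames admit limits.

**Proposition 5.** Let $\chi$ be an iteration principle, and let $(\mathcal M_k,s_k)$, $k\ge1$, be pointed Kripke models whose frames validate $\chi$. The set $\Gamma$ of formulas true at all but finitely many $s_k$ is satisfiable on a quasi-filter frame validating $\chi$.

*Proof.* Fix a nonprincipal ultrafilter on the indices, and read "almost all" accordingly. Add a state $\infty$ to the disjoint union of the models. At an old state $s$, let $N(s)$ still consist of the sets not splitting $R(s)$. Put $X\in N(\infty)$ iff $X\in N(s_k)$ for almost all $k$, and make a variable true at $\infty$ iff it is true at almost all $s_k$.

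The four quasi-filter conditions pass to $N(\infty)$. For $t\ge1$, we have $\infty\in X_t$ iff $s_k\in X_t$ for almost all $k$. So $\chi$ is valid, and $\infty$ satisfies $\Gamma$. ∎

In the next two proofs, $\mathcal M_k$ has a *vertex* and an *edge* with label $a$, for each $a\in\mathbb Z/3^k$. Edge $a$ sees the vertices $a$ and $a+1$. Where states $o,o'$ occur, each sees exactly $o$ and $o'$. Every state has a *kind*, marked by a variable, and each individually named state is of its own kind. For $j\le k$, further variables record the residue of a label modulo $3^j$. Let $Q$ consist of the variables for kinds and for residues modulo $3$. Some member of $Q$ will be contingent at every state with more than one successor.

Suppose that $\Gamma$ holds at a state $s$ of a Kripke model. Through the defined $\Box$, the set $\Gamma$ describes all states reached from $s$ through branching kinds. Each has exactly one kind, and if that kind is branching, its successors have exactly the prescribed kinds. The residues determine labels in the ring $\mathbb Z_3$ of $3$-adic integers, and the successors of an edge labelled $a$ carry exactly the labels $a$ and $a+1$. Choosing a representative of each coset of $\mathbb Z$, we color $\mathbb Z_3$ black and white so that $a$ and $a+1$ always differ.

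**Proposition 6.** Let $\chi$ be $4_{m,n}$ or $5_{m,n}$, with $n\ge3$. Some set of formulas is satisfiable on a quasi-filter frame for $\chi$, but on no Kripke frame for $\chi$.

*Proof.* Complete $\mathcal M_k$ as follows, and put $s_k=r_n$.

- Each vertex sees $o$ and $o'$.
- For each $a$, a *chord* labelled $a$ sees the vertices $a$ and $a+2$.
- A state $y$ sees all edges, and $y'$ sees all edges and chords.
- The state $r_3$ sees $y$ and $y'$, and $r_{j+1}$ sees $r_j$ and $o$, for $3\le j<n$.

For any $X$, the set $X_2$ contains no vertex, edge or chord, nor $o$ or $o'$. The cycle is connected and odd, so each of $y,y'$ is in $X_2$ iff $X$ splits the set of vertices. Hence $y,y',r_3\notin X_3$. Since $X$ is arbitrary, it follows that $X_n=\emptyset$. So $\chi$ is valid, and Prop. 5 applies.

Now let $\Gamma$ hold at $s$ in a Kripke model, and let $X$ be the set of black vertices. Among the states reached from $s$, the edges are in $X_1$ and the chords are not. So states of kind $y'$ are in $X_2$ and those of kind $y$ are not, whence $s\in X_n$. Whether $s\in X_t$ depends only on $X\cap R^t(s)$, and vertices occur only at distance $n$. Thus $s\notin X_m$ for $m\ne n$. This refutes $4_{m,n}$ and $5_{n,n}$.

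To refute $5_{m,n}$ with $m<n$, add to $X$ all chords if $n-m=1$, all states of kind $y$ if $n-m=2$, and all states of kind $r_{n-m}$ otherwise. Then $s\in X_m\cap X_n$. ∎

**Proposition 7.** The same conclusion holds for $4_{m,n}$ with $n\le2$ and $m>n$.

*Proof.* Let $d=m-n$. Complete $\mathcal M_k$ as follows, and put $s_k=r_n$.

- There are states $w$ and $c_i$ ($i\in\mathbb Z/d$), with $R(w)=\{c_0,c_1\}$ and $R(c_i)=\{c_{i+1},w\}$.
- Each vertex sees itself and $w$.
- A state $\iota$ sees everything, and $r_1$ sees $\iota$ and all edges.
- If $n=2$, there are also $o,o'$, and $r_2$ sees $r_1$ and $o$.

Identify sets with their characteristic functions modulo $2$. Put $\xi_i=X(c_i)$ and $\sigma_t=\sum_{j<t}X_j(w)$. For each vertex $a$,
$$X_t(a)=X(a)+\sigma_t,\qquad X_t(c_i)=\xi_{i+t}+\sigma_t,\qquad X_{t+1}(w)=\xi_t+\xi_{t+1}.$$
So $\sigma_t=X(w)+\xi_0+\xi_{t-1}$ for $t\ge1$. From time $1$ on, these values have period $d$, and the values at edges are constant.

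Some edge lies outside $X_t$ for each $t\ge1$. Hence, unless $X$ is empty or everything, $\iota\in X_t$ for $t\geq1$ and $r_j\in X_t$ for $t>j$. Also $o,o'\notin X_2$. Therefore $X_n\subseteq X_m$, and Prop. 5 applies.

Let $\Gamma$ hold at $s$ in a Kripke model. Let $X$ consist of the black vertices and the states of kind $\iota$. Among the states described by $\Gamma$, those of kind $r_1$ are in $X_1$. We claim that the edges and the states of kind $\iota$ are in $X_d$. For $d=1$ this is immediate. For $d\ge2$, the kinds $w,c_i$ are branching, and their states stay outside every $X_t$. A vertex sees only such states and vertices with its own label, so it keeps its value. Thus edges are in $X_t$ for all $t\ge1$, and the claim follows.

So states of kind $r_1$ are outside $X_{d+1}$, and $s\in X_n\setminus X_m$. ∎

By Props. 4, 6 and 7, together with soundness, we obtain the classification.

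**Theorem 8.** The quasi-filter frames and the Kripke frames validating an iteration principle have the same consequence relation iff the principle is $4_{1,2}$, $5_{1,1}$, $5_{1,2}$ or $5_{2,2}$.

The separating sets above are infinite. Separation by a single formula takes more work.

## 4 Encoding a modal algebra

Fix $18\le m<n$ and a modal formula $\alpha$. From each nontrivial modal algebra $B$ validating $\alpha$, we build a modal algebra $B^*$ validating $4_{m,n}$. The idea is to view $X,\nabla X,\nabla^2X,\dots$ as a computation in a finite network. The network checks equations, and reports a failure at time $n$ at a node that is silent at time $m$. The axiom forbids such reports.

### 4.1 Tests

The set $T$ of *registers* consists of $0,1,2$ and two registers $\psi,\psi'$ for each subformula $\psi$ of $\alpha$. A *term* is a possibly empty join of expressions $ax_\sigma$ and $a\neg x_\sigma$, where $a\in\{\mathsf I,\mathsf R,\mathsf U\}$ and $\sigma\in T$. Each pair $(a,\sigma)$ may occur at most once.

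An *instruction* assigns a term to each register; unmentioned registers get the empty term. In $B$, read $\mathsf I$ as the identity and $\mathsf R$ as $\Diamond$, and let $\mathsf Ux$ be $0$ if $x=0$ and $1$ otherwise. An instruction is then a map $B^T\to B^T$. Let $H$ be the instruction $x_\tau:=\mathsf Ix_\tau$ ($\tau\in T$).

**Definition 9 (Tests).** A quadruple $(P_1,P_2,P,P')$ of instructions *holds at* $y$ if $PP_2P_1y=P'P_2P_1y$. The *tests* are the quadruples below. In each, $P$ assigns one term to all registers, and so does $P'$. In (T1)–(T3), $P_1=H$. In (T1) and (T2), the parameters range over $a\in\{\mathsf I,\mathsf R\}$, both signs, and all $\sigma,\rho,\kappa\in T$ with $\rho\ne\kappa$.

- **(T1)** $P_2$ sets $x_\rho:=\mathsf Ix_\sigma$ and $x_\kappa:=\mathsf Ix_\sigma$. Here $P=a(\pm x_\rho)$ and $P'=a(\pm x_\kappa)$.
- **(T2)** $P_2$ sets $x_\rho:=a(\pm x_\sigma)$ and $x_\kappa:=\mathsf Ix_\sigma$. Here $P=\mathsf Ix_\rho$ and $P'=a(\pm x_\kappa)$.
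- **(T3)** $P_2$ sets $x_0:=\mathsf Ix_0$, $x_1:=\mathsf I\neg x_0\lor\mathsf Ix_1$ and $x_2:=\mathsf I\neg x_0\lor\mathsf I\neg x_1$. Here $P=\mathsf I\neg x_1\lor\mathsf I\neg x_2$ and $P'=\mathsf Ix_0$.
- **(T4)** $P_1$ sets $x_0:=\mathsf I\neg x_\alpha$ and $x_\psi:=\mathsf Ix_\psi$. It sets $x_{\psi'}$ to $\mathsf Ix_\psi$, $\mathsf I\neg x_\varphi$, $\mathsf Ix_\varphi\lor\mathsf Ix_\xi$ or $\mathsf Rx_\varphi$, according as $\psi$ is a variable, $\neg\varphi$, $\varphi\lor\xi$ or $\Diamond\varphi$. Next, $P_2$ sets $x_0:=\mathsf Ix_0$, $x_\psi:=\mathsf I\neg x_\psi\lor\mathsf Ix_{\psi'}$ and $x_{\psi'}:=\mathsf Ix_\psi\lor\mathsf I\neg x_{\psi'}$. Here $P=\bigvee_\psi(\mathsf U\neg x_\psi\lor\mathsf U\neg x_{\psi'})$ and $P'=P\lor\mathsf Ix_0$.

With each of these we also include its *companion* $(P_1,P_2,P',P')$.

Every test holds at every $y\in B^T$. This is clear except for (T4), which uses Tseitin's device of naming subformulas. There, either $P$ returns $1$, or each $y_\psi$ is the value of $\psi$ under one valuation. In the latter case $y_\alpha=1$, so register $0$ contributes nothing.

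### 4.2 The network

The network is a finite directed graph with arrows labelled $\mathsf I$, $\mathsf R$ or $\mathsf U$. Its nodes are *gates*, which carry data, and *control nodes*.

**Gates.** For $i\in\mathbb Z/n$, $\tau,\sigma\in T$, $e\in\{\text{left},\text{right}\}$ and $a\in\{\mathsf I,\mathsf R,\mathsf U\}$, there are gates and arrows
$$h(i,\tau)\xrightarrow{\mathsf I}b(i,\tau,e)\xrightarrow{\mathsf I}v(i,\tau,e,a,\sigma)\xrightarrow{\mathsf I}w(i,\tau,e,a,\sigma)\xrightarrow{a}h(i-1,\sigma).$$
We call the gates $h$ *hubs* and the gates $b$ *boards*. The gates with first index $i$ form *round* $i$. Its gates $h,b,v,w$ lie in *layers* $4i,4i-1,4i-2,4i-3$ respectively, counted modulo $4n$.

Two further gates $z,u$ lie in no layer. The *live* gates are the hubs, the left gates, $z$ and $u$. There are $\mathsf I$-arrows from every left board to $z$ and from $z$ to $u$, and $\mathsf U$-arrows from $u$ to all live gates.

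Every gate other than a hub also has arrows to two control nodes of its own, its *lines*. Their values determine what $\nabla$ does at the gate.

| Lines | The gate | Its next value |
|---|---|---|
| $0,0$ | *passes* | the join of $aX(g')$ over its arrows $\xrightarrow{a}g'$ to gates |
| $1,1$ | *negates* | the join of $a\neg X(g')$ over the same arrows |
| $1,0$ | *fills* | $1$ |

**Settings.** A *setting* chooses one of these rows for every gate that has lines. In the setting *rest*, $u$ fills, $z$ negates, and all others pass. In the setting *scan*, the right gates $w$ fill, the right gates $v$ negate, and all others pass.

One side of a round *executes* an instruction if its boards pass and, for all $\tau,a,\sigma$, the corresponding gates $v,w$ behave as follows.

- If the term for $\tau$ contains $ax_\sigma$, both pass.
- If it contains $a\neg x_\sigma$, then $w$ negates and $v$ passes.
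- Otherwise $w$ fills and $v$ negates, so that $v$ delivers $0$.

For each test and each $i$ we define a *schedule*, a sequence of settings numbered $0,\dots,n-1$. Setting $t$ agrees with rest outside layer $4i-n+t+1$. On that layer it follows this plan:

- Round $i$ executes $P$ on the left and $P'$ on the right.
- On the left, round $i-1$ executes $P_2$, round $i-2$ executes $P_1$, and earlier rounds execute $H$.
- On the right, all rounds before $i$ execute the empty instruction.

Settings numbered $n$ or higher are understood to be rest.

**Control nodes.** These are listed below, with their successors. All arrows from or to control nodes are labelled $\mathsf U$.

- The nodes $o,o'$ both see $\{o,o'\}$, and $\iota$ sees all nodes.
- Each schedule has *cells* $c_2,\dots,c_{n-1}$, where $c_j$ represents its setting $j$. The cell $c_2$ sees $\{o,o'\}$, and $c_{j+1}$ sees $\{c_j,o\}$.
- For any two distinct cells $c,c'$, of the same or different schedules, one node sees $\{c,c',o\}$, another sees $\{c,c'\}$, and an *alarm* sees these two nodes.
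- A node $\lambda$ sees itself, $o$ and all alarms.
- For each line $\ell$, a node $\ell'$ sees $o$, $\lambda$, and all cells whose setting differs from rest on $\ell$.
- The line $\ell$ sees $\{\ell',\iota\}$ if it is $1$ in rest, $\{\ell',o\}$ if it is $1$ in scan, and $\{\ell',\lambda\}$ otherwise.

The lines that are $1$ in rest belong to $u$ and $z$. They are $0$ in scan, and no schedule changes them. Note also that every node has at least two successors along arrows not labelled $\mathsf R$.

**Definition 10.** The Boolean algebra $B^*$ is the product of a copy of $B$ for each gate and a copy of $\{0,1\}$ for each control node. It is a modal algebra under
$$(\Diamond X)(\nu)=\bigvee\{aX(\nu'):\nu\xrightarrow{a}\nu'\}.$$

### 4.3 Validity of the axiom

We must consider every initial value $X\in B^*$. The control nodes ensure that the lines soon follow one of the intended patterns.

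**Proposition 11.** Let $X\in B^*$ with $X_2\ne0$. Then $X_n\le X_m$ on the control nodes, and one of the following holds.

- (a) At all times $t\ge7$, the lines show scan.
- (b) For some schedule and some $k\ge0$, the lines show its setting $t+k$ at all times $t\ge4$.

*Proof.* From time $2$ on, $o$ and $o'$ are $0$. Since $X_1\notin\{0,1\}$, the node $\iota$ is $1$ at time $2$, and hence at all later times.

We have $X_1(c_2)=X_1(o)=X_1(o')$, so $c_2$ and $c_3$ are $0$ at time $2$. From then on, the contents of each row of cells shift by one place per step. Thus all cells are $0$ from time $n-2$. The alarms and their two successors are therefore $0$ at time $n$.

For $t\ge2$, the alarm for $c,c'$ is $1$ at time $t+2$ iff both cells are $1$ at time $t$. Also, $\lambda$ is $1$ at time $t+1$ iff it or some alarm is $1$ at time $t$.

Suppose $X_5(\lambda)=1$. Then $\lambda$ stays $1$, all $\ell'$ are $1$ from time $6$, and (a) holds. Every control node that is $1$ at time $n$ is $1$ from time $7$ on.

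Suppose $X_5(\lambda)=0$. Then $\lambda$ is $0$ at times $2$ to $5$, and no alarm is $1$ at time $4$. So at most one cell is $1$ at time $2$, and likewise later. Hence $\lambda$ stays $0$. At time $t\ge4$, the lines show the setting of the cell that was $1$ at time $t-2$, or rest if there was none. This gives (b), with $k=j-4$ if $c_j$ is $1$ at time $2$, and $k=n$ if no cell is. At time $n$, the only control nodes with value $1$ are $\iota$ and the lines that are $1$ in rest. These are also $1$ at time $m$. ∎

**Proposition 12.** If $B$ is nontrivial and validates $\alpha$, then $B^*$ validates $4_{m,n}$.

*Proof.* If $X_2=0$, then $X_n=0$. Otherwise it remains to compare $X_n$ and $X_m$ on the gates. Note that the next value of a hub is the symmetric difference of the values of its two boards.

*Case (a).* The right gates $w$ are $1$ from time $8$, the right gates $v$ are $0$ from time $9$, and the right boards are $0$ from time $10$. If $X_{10}$ vanishes on the live gates, so do all later $X_t$. Otherwise $u$, $z$, the left boards and the hubs are permanently $1$ from times $11$, $12$, $13$ and $14$ respectively. Either way, all gates are constant from time $16$, so $X_n=X_m$ on them.

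*Case (b).* The gate $u$ is $1$ from time $5$, and $z$ is $0$ from time $6$. For fixed $j$, call the sequence of restrictions of $X_t$ to layer $j+t$ a *wave*. Once a wave has reached a layer of hubs at a time $t\ge4$, it evolves independently of the other waves.

If all gates that it meets after such a time pass, then corresponding left and right boards receive equal values. The wave is then $0$ from time $t+4$ on. The schedule affects only the wave that reaches layer $4i$ at time $n'=n-k$. All other waves are thus $0$ from time $11$.

If $n'\le n-4$, the same observation shows that the affected wave is $0$ from time $\max(n'+4,11)\le n$. Otherwise $n'-12\ge n-15\ge4$. At time $n'-12$, the wave has some value $y\in B^T$ on the hubs of round $i-3$. At time $n'$ it is the symmetric difference of $PP_2P_1y$ and $P'P_2P_1y$, which is $0$. It then stays $0$.

So $X_n$ vanishes at every gate except $u$, and $X_m(u)=1$. ∎

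## 5 Recovering a modal algebra

We now describe the network by a formula, and extract an algebra for $\alpha$ from any $\Delta$-algebra for $4_{m,n}$ in which that formula is satisfiable. The formula cannot say that two paths end at the same state. So we do not recover the network itself. Instead, we use the elements that are invariant along its $\mathsf I$-paths.

Fix a modal formula $\beta$. Let $Q$ consist of a fresh variable $q_\nu$ for each node $\nu$, and define $\Box,\Diamond$ as in Section 2.2. Put $h_\tau=\bigvee_iq_{h(i,\tau)}$ and
$$a_{\tau\sigma}\varphi=\bigvee_i\Big(q_{h(i,\tau)}\land\Diamond\big(q_b\land\Diamond(q_v\land\Diamond(q_w\land\Diamond(q_{h(i-1,\sigma)}\land\varphi)))\big)\Big),$$
where $b,v,w$ are the left gates determined by $i,\tau,a,\sigma$. Let $\gamma$ be the conjunction of the following:

- the statement that exactly one $q_\nu$ holds;
- $q_\nu\to\Box\bigvee\{q_{\nu'}:\nu\to\nu'\}$, for each node $\nu$;
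- $q_\nu\to\Diamond q_{\nu'}$, for each arrow $\nu\to\nu'$ not labelled $\mathsf R$;
- $h_0\to(p\leftrightarrow\mathsf I_{00}p)$, for each variable $p$ of $\beta$.

Let $L$ be the disjunction of the variables of live gates, and put
$$\blacklozenge\varphi=L\land\Diamond(L\land\varphi),\qquad\delta=\bigwedge_{j<n}\Box^j\gamma,\qquad\varepsilon=L\land\bigwedge_{j<n}\neg\blacklozenge^j(L\land\neg\delta).$$
Translate modal formulas by
$$p^*=p,\qquad(\neg\varphi)^*=\mathsf I_{00}\neg\varphi^*,\qquad(\varphi\lor\psi)^*=\varphi^*\lor\psi^*,\qquad(\Diamond\varphi)^*=\mathsf R_{00}\varphi^*.$$
Finally, let
$$\theta=\varepsilon\land h_0\land(\neg\beta)^*.$$

**Proposition 13.** If $B$ refutes $\beta$, then $\theta$ is satisfiable in $B^*$.

*Proof.* Let $V$ refute $\beta$ in $B$. Interpret $q_\nu$ as $1$ at $\nu$ and $0$ elsewhere. Interpret each variable $p$ of $\beta$ as $V(p)$ at all hubs $h(i,0)$ and $0$ elsewhere. Then $\bigvee_\nu\nabla q_\nu=1$, so the defined $\Diamond$ is that of $B^*$. Hence $\gamma=1$ and $\varepsilon=L$. By induction, $\varphi^*$ has value $V(\varphi)$ at each $h(i,0)$. Thus $\theta\ne0$. ∎

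For the rest of this section, let $A$ be a $\Delta$-algebra validating $4_{m,n}$, with a valuation such that $\theta\neq0$. We identify formulas with their values.

Call $Y^0,\dots,Y^n\in A$ a *run* if $\gamma\land\nabla Y^t=\gamma\land Y^{t+1}$ for all $t<n$. Since $\gamma\le\Diamond1$, Prop. 2 shows by induction that $\nabla^tY^0$ and $Y^t$ agree below $\bigwedge_{j<t}\Box^j\gamma$. So every run satisfies
$$\delta\land Y^n\le Y^m.\tag{1}$$

In the runs below, each control node $\nu$ is at each time either *on* ($q_\nu\le Y^t$) or *off* ($q_\nu\land Y^t=0$). The node $\iota$ is always on, and $o,o'$ are always off. By Prop. 2 and the definition of $\gamma$, the following rules then produce a run.

- Control nodes evolve as in $B^*$.
- A gate $g$ that fills receives $q_g$.
- A gate $g$ that passes or negates receives $q_g\land\bigvee_{g'}\Diamond(q_{g'}\land\pm Y^t)$, where $g'$ ranges over its gate successors and the sign is negative when it negates.
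- A hub $h$ receives $q_h\land\Diamond Y^t$ if its right board is off, and $q_h\land\nabla Y^t$ otherwise.

The first use of the axiom is to propagate the description $\gamma$ along live gates.

**Proposition 14.** $\varepsilon\le\delta$ and $\varepsilon\le\Box(L\to\varepsilon)$.

*Proof.* The first inequality follows from the conjunct $j=0$ of $\varepsilon$. For the second, put $Z=L\land\neg\delta$. Start a run with live part $Z$. Switch on $\iota$, $\lambda$, all $\ell'$, the lines that are $1$ in scan, and the right gates $w$. Switch off all other nodes that are not live.

The part outside the live gates is constant, and the live part at time $t$ is $\blacklozenge^tZ$. By (1), $\varepsilon\land\blacklozenge^nZ\le\varepsilon\land\blacklozenge^mZ=0$. Since $L\land\neg\varepsilon=\bigvee_{j<n}\blacklozenge^jZ$, it follows that $\varepsilon\land\blacklozenge(L\land\neg\varepsilon)=0$. ∎

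Let $A_\tau$ be the Boolean algebra of elements below $\varepsilon\land h_\tau$. By Prop. 14, $\varepsilon\land a_{\tau\sigma}x$ depends only on $\varepsilon\land h_\sigma\land x$. From now on, $a_{\tau\sigma}$ denotes the resulting map $A_\sigma\to A_\tau$. These maps preserve finite joins, and $\mathsf I_{\tau\sigma}1=1$. An instruction acts on $\prod_\tau A_\tau$ by reading $a(\pm x_\sigma)$, in the term for $\tau$, as $a_{\tau\sigma}(\pm x_\sigma)$.

The second use of the axiom is to enforce the tests.

**Proposition 15.** Every test holds at every $y\in\prod_\tau A_\tau$ with $Hy=y$.

*Proof.* Fix a test $(P_1,P_2,P,P')$ and a round $i$, and consider their schedule. Initially switch on $\iota$, the cell $c_2$ of this schedule, the lines that are $1$ in setting $0$, and those $\ell'$ for which setting $1$ differs from rest on $\ell$. Switch off the other control nodes. Then $\lambda$ stays off, and the lines show setting $t$ at time $t$.

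For the gates, let $r=\lceil n/4\rceil$. Place on the hubs of round $i-r$ the part of $y$ that belongs to that round. Advance it by $4r-n$ layers, executing $H$ on the left and the empty instruction on the right. Take the result as the initial value on layer $4i-n$. Switch $u$ on and all remaining gates off.

In this run, $u$ stays on and $z$ stays off. At time $t$, all layers other than $4i-n+t$ are off. In particular, each hub $h=h(i,\tau)$ is off at time $m$. By (1),
$$\varepsilon\land q_h\land\nabla Y^{n-1}=0.\tag{2}$$
Let $Z_l$ and $Z_r$ be the parts of $Y^{n-1}$ on the left and right boards of $h$. By $\gamma$, we have $\varepsilon\land q_h\le\Diamond q_b$ for both boards $b$. So (2) and Prop. 2 imply that $\Diamond Z_l$ and $\Diamond Z_r$ agree below $\varepsilon\land q_h$.

In the rounds before $i$, the right boards are off. By Prop. 14 and $Hy=y$, we therefore have
$$q_h\land(PP_2P_1y)_\tau=\varepsilon\land q_h\land\Diamond Z_l=\varepsilon\land q_h\land\Diamond Z_r.$$
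The run for the companion test produces the same $Z_r$. So the right-hand side also equals $q_h\land(P'P_2P_1y)_\tau$. Taking the join over all $i$ finishes the proof. ∎

**Proposition 16.** There is a modal algebra $C$ that validates $\alpha$ and refutes $\beta$. If $A$ is complete, so is $C$. If $A$ is the powerset algebra of a Kripke frame, then so is $C$, up to isomorphism.

*Proof.* Let
$$C=\Big\{y\in\prod_\tau A_\tau:\ \mathsf I_{\tau\sigma}y_\sigma=y_\tau\text{ for all }\tau,\sigma\Big\},\qquad F_\sigma=\{x\in A_\sigma:\mathsf I_{\sigma\sigma}x=x\}.$$
The set $C$ contains $0$ and $1$ and is closed under componentwise binary joins.

*The operations.* Let $x\in F_\sigma$ and $a\in\{\mathsf I,\mathsf R\}$. The tuple with $x$ at $\sigma$ and $0$ elsewhere is fixed by $H$. Apply (T1) with $\rho=\sigma$, and then (T2). For all $\tau,\kappa,\rho$, we get
$$a_{\tau\kappa}(\pm\mathsf I_{\kappa\sigma}x)=a_{\tau\sigma}(\pm x),\qquad\mathsf I_{\tau\rho}a_{\rho\sigma}(\pm x)=a_{\tau\sigma}(\pm x).\tag{3}$$
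The second equation says that $(a_{\tau\sigma}(\pm x))_\tau\in C$. In particular, $y\mapsto y_0$ is an order isomorphism $C\to F_0$, with inverse $x\mapsto(\mathsf I_{\tau0}x)_\tau$. For $y\in C$, define
$${\sim}y=(\mathsf I_{\tau\sigma}\neg y_\sigma)_\tau,\qquad\Diamond_Cy=(\mathsf R_{\tau\sigma}y_\sigma)_\tau.$$
By (3), these belong to $C$ and do not depend on $\sigma$. Clearly $\Diamond_C$ preserves finite joins.

*The equations.* Given $y^\sigma\in C$ for each $\sigma\in T$, the diagonal tuple $(y^\sigma_\sigma)_\sigma$ is fixed by $H$. An instruction built from $\mathsf Ix$, $\mathsf I\neg x$ and $\mathsf Rx$ sends it to the diagonal of the tuple computed in $C$ with $x$, ${\sim}x$ and $\Diamond_Cx$. Hence (T3) gives
$${\sim}({\sim}x\lor y)\lor{\sim}({\sim}x\lor{\sim}y)=x\qquad(x,y\in C).$$
By Huntington's theorem [9], this equation, together with commutativity and associativity of $\lor$, makes $\langle C,\lor,\sim\rangle$ a Boolean algebra. Its order is the componentwise one.

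Take any valuation in $C$, and apply (T4) with $y^\psi$ the value of $\psi$. After $P_1$, the registers $\psi$ and $\psi'$ represent the same element of $C$. After $P_2$, both hold $1$. So all $\mathsf U$-expressions vanish, and the test says that ${\sim}y^\alpha=0$. Thus $C$ validates $\alpha$.

By $\gamma$, we have $\varepsilon\land h_0\land p\in F_0$ for each variable $p$ of $\beta$. This defines a valuation in $C$. By induction, the value of $\varphi$ has $0$-component $\varepsilon\land h_0\land\varphi^*$. Since $\theta\ne0$, the algebra $C$ refutes $\beta$.

*Completeness.* If $A$ is complete, then $F_0$ is the set of fixed points of a monotone map on a complete lattice. It is complete by the Knaster–Tarski theorem, and hence so is $C$.

*The Kripke case.* Here the defined $\Diamond$ comes from a relation, so all $a_{\tau\sigma}$ preserve arbitrary unions. Thus joins in $F_0$ are unions, and $\Diamond_C$ is completely additive. It remains to show that $C$ is atomic.

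The map $\mathsf I_{00}$ is the preimage map of a relation $J$ on the set $\varepsilon\land h_0$. Every nonempty $x\in F_0$ contains an infinite path $s_0Js_1J\cdots$. Let $x'$ be the set of states from which some $s_j$ is reachable in zero or more $J$-steps. Then $\emptyset\neq x'\subseteq x$ and $x'\in F_0$. If $x'$ is the union of two members of $F_0$, one of them contains $s_j$ for infinitely many $j$. Being closed under $J$-predecessors, it equals $x'$. So $x'$ is join-irreducible, and hence an atom. ∎

## 6 Valid formulas

We can now put the two directions together.

**Theorem 17 (Simulation).** Let $18\le m<n$. From modal formulas $\alpha,\beta$ one can compute $\theta\in\mathcal L_\Delta$ such that:

1. $\alpha\models_{\rm alg}\beta$ iff $\neg\theta$ is a theorem of $\mathbb K^\Delta+4_{m,n}$;
2. $\alpha\models_{\rm com}\beta$ iff $\neg\theta$ is valid on all quasi-filter frames validating $4_{m,n}$;
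3. $\alpha\models_{\rm Kr}\beta$ iff $\neg\theta$ is valid on all Kripke frames validating $4_{m,n}$.

*Proof.* Suppose a right-hand side fails. Apply Prop. 16 to the Lindenbaum algebra in item 1, and to the powerset algebra of a refuting frame in items 2 and 3. The corresponding left-hand side then fails.

Conversely, let $B$ validate $\alpha$ and refute $\beta$. By Props. 12 and 13, $B^*$ validates $4_{m,n}$ and refutes $\neg\theta$. This settles item 1. If $B$ is complete, atomic and completely additive, so is $B^*$. This settles item 3.

For item 2, let $B$ be complete, so that $B^*$ is complete. Let $S$ be the set of ultrafilters of $B^*$, and let $g:B^*\to2^S$ be the Stone embedding. By Sikorski's extension theorem, there is a Boolean homomorphism $f:2^S\to B^*$ with $fg=\mathrm{id}$. Then $g\Diamond f$ makes $2^S$ a modal algebra, into which $g$ embeds $B^*$.

Its contingency operator is $\nabla'=g\nabla f$. Since the axioms of $\mathbb K^\Delta$ hold for it, $N(s)=\{X:s\notin\nabla'X\}$ defines a quasi-filter frame. We have $(\nabla')^t=g\nabla^tf$ for $t\ge1$, so this frame validates $4_{m,n}$. It refutes $\neg\theta$ through $g$. ∎

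Write $\mathrm{Ax}_{m,n}$ for the set of theorems of $\mathbb K^\Delta+4_{m,n}$. Write $\mathrm{QF}_{m,n}$ and $\mathrm{Kr}_{m,n}$ for the sets of formulas valid on its quasi-filter frames and on its Kripke frames.

**Corollary 18.** Let $18\le m<n$. Then
$$\mathrm{Ax}_{m,n}\subsetneq\mathrm{QF}_{m,n}\subsetneq\mathrm{Kr}_{m,n}.$$
Moreover, $\mathrm{Ax}_{m,n}$ is undecidable. The set $\mathrm{Kr}_{m,n}$ is many-one equivalent to validity in the monadic second-order logic of one binary relation, and so has no recursive axiomatization.

*Proof.* The inclusions are clear. By Thm. 17, undecidability follows from Thm. 3(1), strictness of the first inclusion from Thm. 3(2), and second-order hardness from Thm. 3(4). The converse reduction holds because validity on a Kripke frame is expressed by a monadic second-order sentence.

For strictness of the second inclusion, let $\alpha,\beta$ be the two formulas of Thm. 3(3). It suffices to show $\alpha\not\models_{\rm com}\beta$, for which we use a filter version of van Benthem's frame. On the powerset of $\mathbb N\cup\{\infty\}$, put $k\in\Diamond X$ iff $X$ contains a natural number below $k$, and $\infty\in\Diamond X$ iff $X$ is infinite.

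Then $\Box\Diamond\top=\{0,\infty\}$ and $\Box\bot=\{0\}$, so $\beta$ fails. Within $\mathbb N$, the formula $\Box(\Box p\to p)\to p$ can fail only at the least number where $p$ is false. So its necessitation holds at $0$ and $\infty$, and $\alpha$ is valid. ∎

Since $B^*$ is a modal algebra, item 1 of Thm. 17 also holds for the normal modal logic $\mathbf K\oplus4_{m,n}$, with $\Delta\varphi$ read as $\Box\varphi\lor\Box\neg\varphi$. For $18\le m<n$, this logic too is undecidable and Kripke incomplete.

## 7 Conclusion and Discussions

In this paper, we determined the iteration principles under which quasi-filter and Kripke consequence coincide. Apart from $\Delta p$, they are exactly the three that occur in Fan's list of definable properties. We also showed that $\Delta^mp\to\Delta^np$ with $18\le m<n$ simulates all finitely axiomatizable normal modal logics, and thereby separates the valid formulas of the two semantics.

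Different consequence relations need not give different valid formulas. Every quasi-filter consists of the members of a proper filter and their complements, so a quasi-filter frame for $\Delta^np$ yields a modal algebra for $\mathbf{KD}\oplus\Delta^np$. All occurrences of $p$ in this axiom have the same modal depth, so that logic has the finite model property by Fine's theorem on uniform formulas [4]. Hence for $\Delta^np$ with $n\ge3$, the two semantics have the same valid formulas but different consequence relations.

The bound $18$ comes from the time our network needs to settle and run a test, and we have not tried to minimize it. Our simulation does not cover smaller $m$, the principles $4_{m,n}$ with $m>n$, or the principles $5_{m,n}$. In particular, we do not know whether a single formula separates the two semantics for $\Delta p\to\Delta\Delta\Delta p$ or for $\Delta\Delta p\to\Delta\Delta\Delta p$.

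## References

[1] J. van Benthem. Syntactic aspects of modal incompleteness theorems. *Theoria* 45, 1979.

[2] J. Fan. Neighborhood contingency logic: A new perspective. *Studies in Logic* 11(4), 2018. arXiv:1802.02291.

[3] J. Fan, Y. Wang and H. van Ditmarsch. Contingency and knowing whether. *Review of Symbolic Logic* 8, 2015.

[4] K. Fine. Normal forms in modal logic. *Notre Dame Journal of Formal Logic* 16, 1975.

[5] M. Gerson. A neighbourhood frame for T with no equivalent relational frame. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 22, 1976.

[6] R. Goldblatt. The McKinsey axiom is not canonical. *Journal of Symbolic Logic* 56, 1991.

[7] I. Hodkinson and Y. Venema. Canonical varieties with no canonical axiomatisation. *Transactions of the AMS* 357, 2005.

[8] W. H. Holliday and T. Litak. Complete additivity and modal incompleteness. *Review of Symbolic Logic* 12, 2019.

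[9] E. V. Huntington. Boolean algebra. A correction. *Transactions of the AMS* 35, 1933.

[10] S. Isard. A finitely axiomatizable undecidable extension of K. *Theoria* 43, 1977.

[11] P. M. Jiewertz. Finite model property for path-shortening modal reduction principles. arXiv:2612.24713, 2026.

[12] S. Kuhn. Minimal non-contingency logic. *Notre Dame Journal of Formal Logic* 36, 1995.

[13] H. Montgomery and R. Routley. Contingency and non-contingency bases for normal modal logics. *Logique et Analyse* 9, 1966.

[14] T. J. Surendonk. Canonicity for intensional logics with even axioms. *Journal of Symbolic Logic* 66, 2001.

[15] S. K. Thomason. An incompleteness theorem in modal logic. *Theoria* 40, 1974.

[16] S. K. Thomason. Reduction of second-order logic to modal logic. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 21, 1975.

[17] J. Vosmaer. A new version of an old modal incompleteness theorem. arXiv:1202.3268.

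[18] X. Wang. The McKinsey axiom is not compact. *Journal of Symbolic Logic* 57, 1992.
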